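# Diagonal Subgroups Govern the Complexity of Orbit Losses for Algebraic Matrix Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Orbit distance minimization (Nguyen et al., 2023) trains a network to output elements of a matrix group. Its general justification uses generators of an invariant ring, whose degrees can grow faster than any polynomial in the matrix size $n$. We bound the complexity of the loss for every algebraic matrix group in terms of $n$ and one number $\tau$, the length of the multiplicative relations that define its diagonal subgroups.

First, there is a polynomial loss whose invertible real zeros are exactly the real elements of the group, computed by $\mathrm{poly}(n,\log\tau)$ additions and multiplications. The circuit depends on the group, and this loss need not be invariant. Second, the group is defined by equations of degree $O(n+\tau)$, and degree $\tau/2$ is necessary. For reductive groups, invariants of degree $O(n+\tau)$ in a matrix and its inverse separate all full-rank orbits.

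Connected semisimple groups have $\tau=O(n)$ in every representation, which gives polynomial cost and degree of the optimal order $n$. The proofs use the classification of finite simple groups.

## 1 Introduction

Symmetrization makes an unconstrained network $\phi_\theta$ equivariant by averaging it over transformations proposed by a small equivariant network $q_\omega$ (Kaba et al., 2023; Kim et al., 2023). The raw proposal is an arbitrary matrix, so some mechanism must bring it into the group. Nguyen et al. (2023) do this by training. They use the model

$$\Phi_{\theta,\omega}(x)=\mathbb E_\epsilon[h\cdot\phi_\theta(h^{-1}\cdot x)],\qquad h=q_\omega(x,\epsilon)\in\mathbb R^{n\times n},\tag{1}$$

with the penalty $\|f(h)-f(I)\|$, where the invariant $f$ separates orbits under left multiplication.

Whether such a penalty is tractable for a general group was left open. Finite generation supplies $f$, and random projection reduces it to $2n^2+1$ components (Dym and Gortler, 2022), but neither step gives a useful bound on its degree or cost. Generators can require degree $2^{\Omega(n^{1/3})}$ even for a simple group (Derksen and Makam, 2020). They also need not have a succinct encoding by circuits, unless $\mathrm{VP}=\mathrm{VNP}$ (Garg et al., 2020).

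Our starting point is that the matrix in (1) is square and invertible, so its orbit is a coset. We show that for cosets the semisimple, unipotent and nonabelian finite parts of a group together need only linear degree, and can be recognized at polynomial cost. What remains is a lattice of relations between eigenvalues.

The closest general degree bound that we know concerns approximations of a group. Improving on Hrushovski (2002) and Feng (2015), Amzallag et al. (2022) showed that an algebraic group, after multiplication by a suitable torus, is defined in degree $(4n)^{3n^2}$. We treat the group itself, and obtain $O(n)$ for their enlargement as a consequence. For cost, Kadish (2012) separates orbits of a fixed group by short programs that use a discontinuous operation. Special families with sharper results include tori (Bürgisser et al., 2021), cyclic groups (Blum-Smith et al., 2026) and point cloud symmetries (Hordan et al., 2026). Our bounds hold uniformly over all algebraic groups, and our losses are polynomials, with no branching.

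## 2 Complexity of Orbit Losses

**Problem Definition.** Let $G\subset\mathrm{GL}(n,\mathbb C)$ be an algebraic group, possibly disconnected. The valid outputs of $q_\omega$ are its real matrices $G(\mathbb R)$. Every compact real matrix group has this form, as does every group that a polynomial loss can define. We call $G$ reductive if its identity component is reductive.

The *size* of a polynomial is the least number of additions and multiplications that compute it from its variables and arbitrary constants. The *defining degree* $\delta(G)$ is the least $d\ge1$ such that $G$ is the common zero set in $\mathrm{GL}(n,\mathbb C)$ of polynomials of degree at most $d$.

Neither can be bounded in terms of $n$ alone, as finite rotation groups of the plane show. The following number accounts for such examples. For each basis of $\mathbb C^n$, consider the lattice

$$\{k\in\mathbb Z^n:\ x_1^{k_1}\cdots x_n^{k_n}=1\text{ whenever }\mathrm{diag}(x_1,\dots,x_n)\in G\}.$$

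Let $\tau=\tau(G)$ be the least positive integer such that all these lattices are generated by vectors with $\|k\|_1\le\tau$. Theorem 2 shows that it is finite. Below, $C$ and all implied constants are absolute.

**Losses of Polynomial Size.** Our first result gives a differentiable objective for every such group (proof in A.4):

**Theorem 1.** *For every algebraic $G\subset\mathrm{GL}(n,\mathbb C)$ there is a real polynomial $\ell\ge0$ on $\mathbb R^{n\times n}$, of size at most $C(n+\log\tau)^C$, such that for invertible $h$,*

$$\ell(h)=0\iff h\in G(\mathbb R).$$

*If $|\det g|=1$ on $G(\mathbb R)$, then $\ell$ can be chosen so that this holds for all real matrices $h$.*

The gradient of $\ell$ has the same cost up to a constant factor (Baur and Strassen, 1983).

**Invariants of Linear Degree.** Our second result determines the defining degree up to a constant factor and an additive $O(n)$. It also provides an orbit distance in the original sense (proof in A.4):

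**Theorem 2.** *For every algebraic $G\subset\mathrm{GL}(n,\mathbb C)$,*

$$\tau/2\ \le\ \delta(G)\ \le\ C(n+\tau).$$

*If $G$ is reductive, there is a map $f:\mathrm{GL}(n,\mathbb R)\to\mathbb R^{2n^2+1}$, polynomial of degree at most $C(n+\tau)$ in the entries of $h$ and $h^{-1}$, such that*

$$f(h)=f(h')\iff h'\in G(\mathbb R)h.$$

**Discussion on Generality.** The parameter $\tau$ is small for most groups of interest, and it can always be made small by adjoining a torus (proof in A.5):

**Theorem 3.** *Let $G\subset\mathrm{GL}(n,\mathbb C)$ be algebraic.*

1. *If $G$ has $\gamma$ components and its identity component has no nontrivial algebraic homomorphism to $\mathbb C^*$, then $\tau(G)=O(\gamma n)$.*
2. *There is a torus $T_0$ such that $T_0G$ is an algebraic group with $\tau(T_0G)=O(n)$ and $\delta(T_0G)=O(n)$.*

The group $T_0G$ is a *toric envelope* in the terminology of Amzallag et al. (2022). They bound its equations through its degree as a variety, which can be $n!$. Thus part 2 cannot be reached by that route.

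**Final Model.** One can train (1) with either $\lambda\,\mathbb E\,\ell(h)$ or, for reductive groups, $\lambda\,\mathbb E\|f(h)-f(I)\|$ added to the task loss. For invertible proposals, either penalty is zero exactly when $h\in G(\mathbb R)$ almost surely.

The two constructions are different. The loss $\ell$ need not be invariant and may have large degree, while $f$ may have large size. Theorem 1 asserts that a circuit with exact real constants exists for each group. We do not bound the time needed to find it, and we make no claim about numerical conditioning or convergence of training.

## 3 Examples

**Semisimple Groups.** In every representation, a connected semisimple group has a loss of size $n^{O(1)}$ and separating invariants of degree $O(n)$. Writing $h^{-1}$ through the adjugate, and appending $\det h$, turns these into ordinary polynomials of degree $O(n^2)$. This includes $\mathrm{SL}(3m)$ acting on cubic forms, where $n=O(m^3)$ and generators need degree at least $\frac23(4^m-1)$ (Derksen and Makam, 2020, Theorem 1.6).

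The order $n$ is optimal. A polynomial of degree below $n$ that vanishes on $\mathrm{SL}(n,\mathbb C)$ vanishes at $n$ scalar matrices, and hence at all of them. Likewise, an invariant of degree below $n$ in $h$ and $h^{-1}$ is constant on scalar matrices.

**Spacetime Groups.** Theorem 3 applies with $\gamma\le2$ to the complexified Lorentz and Poincaré groups in all their algebraic representations. In particular, Theorem 1 gives losses of polynomial size although the Poincaré group is not reductive.

**Finite Groups.** Every finite real matrix group has a loss of size $\mathrm{poly}(n,\log|G|)$. For permutation groups this is $n^{O(1)}$. The logarithm cannot be removed. For the planar rotation group of order $K$, a loss restricts to a nonzero trigonometric polynomial on $\mathrm{SO}(2)$ with $K$ zeros, so its size is at least $\log_2(K/2)$.

**Conclusion.** Beyond linear degree and polynomial size, the only obstruction to describing an algebraic matrix group lies in its diagonal subgroups. We leave open whether small degree, small size and invariance can be achieved by a single loss for every reductive group.

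## References

- E. Amzallag, A. Minchenko, G. Pogudin. Degree bound for toric envelope of a linear algebraic group. *Math. Comp.*, 2022.
- M. Aschbacher. *Finite Group Theory*. Cambridge University Press, 2000.
- M. Aschbacher, R. Guralnick. Some applications of the first cohomology group. *J. Algebra*, 1984.
- W. Baur, V. Strassen. The complexity of partial derivatives. *Theoret. Comput. Sci.*, 1983.
- S. Berkowitz. On computing the determinant in small parallel time using a small number of processors. *Inform. Process. Lett.*, 1984.
- B. Blum-Smith, S. Crane, K. Guzman, A. Menenses, M. Song-Hurewitz. Geometry of numbers and degree bounds for rational invariants. arXiv:2604.18876, 2026.
- R. Brauer. A note on theorems of Burnside and Blichfeldt. *Proc. AMS*, 1964.
- P. Bürgisser, M. L. Doğan, V. Makam, M. Walter, A. Wigderson. Polynomial time algorithms in invariant theory for torus actions. In *CCC*, 2021.
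- M. Collins. Bounds for finite primitive complex linear groups. *J. Algebra*, 2008.
- H. Derksen, V. Makam. An exponential lower bound for the degrees of invariants of cubic forms and tensor actions. *Adv. Math.*, 2020. arXiv:1902.10773.
- N. Dym, S. Gortler. Low dimensional invariant embeddings for universal geometric learning. arXiv, 2022.
- R. Feng. Hrushovski's algorithm for computing the Galois group of a linear differential equation. *Adv. Appl. Math.*, 2015.
- J. Fulman, R. Guralnick. Bounds on the number and sizes of conjugacy classes in finite Chevalley groups with applications to derangements. *Trans. AMS*, 2012.
- A. Garg, C. Ikenmeyer, V. Makam, R. Oliveira, M. Walter, A. Wigderson. Search problems in algebraic complexity, GCT, and hardness of generators for invariant rings. In *CCC*, 2020.
- S. Hordan, H. Derksen, M. Petrache, N. Dym. Degree bounds for separating polynomial and neural invariants for point clouds. arXiv:2610.26612, 2026.
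- E. Hrushovski. Computing the Galois group of a linear differential equation. *Banach Center Publ.*, 2002.
- G. James, A. Kerber. *The Representation Theory of the Symmetric Group*. Addison-Wesley, 1981.
- S.-O. Kaba, A. K. Mondal, Y. Zhang, Y. Bengio, S. Ravanbakhsh. Equivariance with learned canonicalization functions. In *ICML*, 2023.
- H. Kadish. Polynomial bounds for invariant functions separating orbits. *J. Algebra*, 2012.
- J. Kim, T. D. Nguyen, A. Suleymanzade, H. An, S. Hong. Learning probabilistic symmetrization for architecture agnostic equivariance. In *NeurIPS*, 2023.
- S. Kumar. Proof of the Parthasarathy–Ranga Rao–Varadarajan conjecture. *Invent. Math.*, 1988.
- V. Landazuri, G. Seitz. On the minimal degrees of projective representations of the finite Chevalley groups. *J. Algebra*, 1974.
- M. Mahajan, P. R. Subramanya, V. Vinay. The combinatorial approach yields an NC algorithm for computing Pfaffians. *Discrete Appl. Math.*, 2004.
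- O. Mathieu. Construction d'un groupe de Kac–Moody et applications. *Compositio Math.*, 1989.
- G. Mostow. Fully reducible subgroups of algebraic groups. *Amer. J. Math.*, 1956.
- T. D. Nguyen, J. Kim, H. Yang, S. Hong. Learning symmetrization for equivariance with orbit distance minimization. arXiv:2311.07143, 2023.
- I. Schur. Über die Darstellung der symmetrischen und der alternierenden Gruppe durch gebrochene lineare Substitutionen. *J. Reine Angew. Math.*, 1911.
- C. Sims. Computational methods in the study of permutation groups. In *Computational Problems in Abstract Algebra*, 1970.
- R. Steinberg. Generators for simple groups. *Canad. J. Math.*, 1962.

## Appendix A. Proofs and Supplementary Discussions

### A.1 Decomposition of the Group

**Definitions.** Put $V=\mathbb C^n$. A *regular function* is a polynomial in the entries of $h$ and $h^{-1}$. Its degree and size are measured with both matrices as inputs. Replacing $h$ by $gh$ for a fixed $g$ does not increase the degree. Equations *cut out* a set if it is their solution set in $\mathrm{GL}(V)$.

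We use that closed subgroups of a complex torus correspond bijectively to sublattices of its character lattice. We also use that determinants and Pfaffians have polynomial size (Berkowitz, 1984; Mahajan et al., 2004).

As in Amzallag et al. (2022), we first separate the unipotent radical. Write $G=R\ltimes U$ with $R$ reductive and $U$ unipotent (Mostow, 1956). Repeatedly taking $U$-fixed vectors gives a $G$-stable flag on whose quotients $U$ acts trivially. Split it into $R$-stable summands, which we call *levels*. Elements of $G$ are block upper triangular with respect to the levels. If $\pi$ takes the block diagonal part, then $\pi(ru)=r$ for $r\in R$ and $u\in U$.

Among decompositions that refine the levels and are permuted by $R$, choose one with the most nonzero summands:

$$V=V_1\oplus\dots\oplus V_J,\qquad n_j=\dim V_j.$$

Let $R_j$ be the stabilizer of $V_j$. It is *primitive* on $V_j$, meaning that it permutes no decomposition into two or more nonzero summands. Otherwise, translating that decomposition by $R$ would refine ours.

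Let $T\cong(\mathbb C^*)^J$ act by a scalar on each $V_j$. With $R^0$ the identity component of $R$, set

$$S=[R^0,R^0],\qquad D=R\cap T,\qquad N=R\cap ST=SD.$$

The group $S$ is semisimple, preserves each $V_j$, and commutes with $T$. Let

$$\Lambda=\{k\in\mathbb Z^J:t^k=1\text{ for all }t\in D\},$$

and let $\tau_0\ge1$ be least such that vectors with $\|k\|_1\le\tau_0$ generate $\Lambda$.

We have $\tau_0\le\tau$. Indeed, $D=G\cap T$ because $\pi$ fixes $T$ pointwise. In a basis adapted to the $V_j$, take generating relations of the diagonal subgroup of $G$. Their restrictions to $T$ cut out $D$, so they generate $\Lambda$. Restriction adds coordinates within each summand and cannot increase the $\ell_1$ norm.

The group $R_j$ permutes the $R^0$-isotypic components of $V_j$, so there is only one. Hence $Z(R^0)\subset T$, and

$$V_j=W_j\otimes M_j,\qquad \mathrm{End}_S(V_j)=\mathrm{End}(M_j),$$

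with $W_j$ an irreducible $S$-module. Conjugation on this algebra gives a homomorphism $\varphi_j:R_j\to\mathrm{PGL}(M_j)$. Its image $F_j$ is finite because $R^0=S\,Z(R^0)$ acts trivially. It is primitive because a permuted decomposition of $M_j$ would give one of $V_j$.

Let $\mathcal C=\bigoplus_j\mathrm{End}_S(V_j)$. Write the Lie algebra of $S$ as a sum $\mathfrak s=\bigoplus_i\mathfrak s_i$ of simple ideals of ranks $r_i$, so that $\sum_i r_i\le n$.

**Lemma 4.** *There are regular functions $\psi_i$, of degree at most $8r_i$ and size polynomial in $n$, with the following properties.*

1. *On $R$, the function $\psi_i$ takes at most seven values. It equals $\psi_i(I)$ exactly at the elements that normalize $\mathfrak s_i$ and induce an inner automorphism of it.*
2. *The group $ST$ is cut out by the conditions that $h$ commutes with $\mathcal C$, normalizes every $\mathfrak s_i$, and satisfies $\psi_i(h)=\psi_i(I)$ for all $i$.*

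*Proof.* Choose $X_i$ in the open dominant chamber of a Cartan subalgebra of $\mathfrak s_i$, fixed by no nontrivial diagram automorphism. The point $0$ and the at most six images of $X_i$ under diagram automorphisms lie in distinct Weyl orbits. By Chevalley's restriction theorem, a generic linear combination $q_i$ of the basic invariants of $\mathfrak s_i$ separates them.

The degree of $q_i$ is at most the Coxeter number, which is at most $4r_i$. Its size is polynomial: classical basic invariants are traces of powers and a Pfaffian, and there are only five exceptional algebras.

The trace form of $V$ is nondegenerate on each $\mathfrak s_i$, and different ideals are orthogonal. Let $P_i:\mathrm{End}(V)\to\mathfrak s_i$ be the orthogonal projection, and put

$$\psi_i(h)=q_i\bigl(P_i(hX_ih^{-1})\bigr).$$

An element of $R$ permutes the ideals. If it moves $\mathfrak s_i$, the value is $q_i(0)$. Otherwise it acts by an inner automorphism composed with a diagram automorphism, and the value identifies the latter. This proves part 1.

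Elements of $ST$ satisfy the conditions in part 2. Conversely, these conditions make $h$ act on $\mathfrak s$ by an inner automorphism. Thus $h=sz$ with $s\in S$ and $z$ commuting with both $S$ and $\mathcal C$. The algebra $\mathcal C$ contains the projections onto the $V_j$, so $z$ is an invertible central element of $\mathcal C$. Hence $z\in T$. ∎

Commuting with $\mathcal C$ and normalizing the $\mathfrak s_i$ are polynomially many equations of degree at most two. Thus $ST$ has equations of degree $O(n)$ and polynomial total size. It remains to locate $N$ inside $R$ and inside $ST$.

### A.2 Tests for the Finite Part

The classification of finite simple groups enters only through the next lemma, which collects known estimates.

**Lemma 5.** *There is an absolute constant $c$ with the following property. Let $E$ be a nonabelian finite simple group, and let $\chi$ be the character of a nontrivial irreducible unitary projective representation of $E$ of degree $d$. Then $E$ has two generators, the class function $|\chi|$ takes at most $cd$ values, and $\mathrm{Aut}(E)$ has an orbit of size at most $d^c$ on $E\setminus\{1\}$.*

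*Proof.* Two-generation is due to Steinberg (1962) and Aschbacher and Guralnick (1984). For the other claims we may discard finitely many groups, since $d\ge2$.

Suppose $E=A_k$ with $k$ large. Then $d\ge k-1$, and the 3-cycles form an orbit of size below $k^3$. An ordinary irreducible character has at most two noninteger values (James and Kerber, 1981, §2.5), so $|\chi|$ takes at most $d+3$ values. A spin character has degree $2^{\Omega(k)}$ (Schur, 1911), which exceeds the number $e^{O(\sqrt k)}$ of conjugacy classes.

Suppose $E$ has Lie type with absolute rank $r$ and field parameter $q$, where $q^2$ is the field size for Suzuki and Ree groups. It has at most $15.2q^r$ classes (Fulman and Guralnick, 2012, Corollary 1.2). The bounds of Landazuri and Seitz (1974) give $d=\Omega(q^r)$. This proves the claim about values.

If $r\le8$, then $|E|\le q^{O(1)}$ and any orbit will do. Otherwise $E$ is classical, with a natural module of dimension at most $2r+1$ over a field of size at most $q^2$. A long root element $x$ satisfies $\mathrm{rank}(x-I)\le2$ on this module, so it has $q^{O(r)}$ conjugates. Since $|\mathrm{Out}(E)|=O(r\log q)$, its automorphism orbit has size $d^{O(1)}$. ∎

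Let $F\subset\mathrm{PGL}(m,\mathbb C)$ be finite. For $x\in F$ with lift $\tilde x$, put

$$\kappa(x)=m^{-2}\operatorname{tr}(\tilde x)\operatorname{tr}(\tilde x^{-1}).$$

This is the normalized character of the conjugation action on matrices, and it equals $1$ only at $x=1$. For $a\in F$, let $v(a)$ be the number of values of $\kappa(gag^{-1}a^{-1})$ as $g$ ranges over $F$.

**Lemma 6.** *Suppose $F$ is primitive and $m\ge2$. There is a subgroup $B$ with $|B|\le m^2$ and $\kappa=0$ on $B\setminus\{1\}$, and there are subsets $A,A'\subset F$, each with centralizer $B$, such that:*

1. *$\sum_{a\in A}v(a)=O(m)$;*
2. *$|A'|\le m^{O(1)}$, and each element of $A'$ has at most $m^{O(1)}$ conjugates.*

*Proof.* We recall the classical structure of primitive groups (see Collins, 2008). Let $\Gamma$ be the finite preimage of $F$ in $\mathrm{SL}(m,\mathbb C)$, which we may take to be unitary. By primitivity, $\mathbb C^m$ is isotypic for each normal subgroup of $\Gamma$. In particular, abelian normal subgroups consist of scalars.

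Let $B$ be the largest nilpotent normal subgroup of $F$. Its preimage $P$ is nilpotent, say of class $p$. If $p\ge3$, the $(p-1)$st term of its lower central series is abelian, because $2(p-1)>p$. That term is then scalar, contradicting the definition of $p$. So $[P,P]$ lies in the scalar group $Z(P)$, and $B$ is abelian.

Every nonscalar $x\in P$ is therefore conjugate to $\zeta x$ for some scalar $\zeta\ne1$, and has trace zero. Lifts of different elements of $B$ are consequently orthogonal matrices for the Hilbert–Schmidt inner product. Hence $|B|\le m^2$.

Let $E_1,\dots,E_l$ be the components of $F$, that is, its subnormal quasisimple subgroups. The derived groups $\tilde E_i$ of their preimages are commuting components of $\Gamma$. Their product is normal, so its center is scalar and each $E_i$ is simple. The generalized Fitting subgroup is thus

$$F^*=B\times E_1\times\dots\times E_l.$$

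It contains its own centralizer (Aschbacher, 2000, §31). Every generating set of $F^*$ therefore has centralizer $B$.

On $\prod_i\tilde E_i$, the representation is a multiple of a tensor product of irreducibles, with characters $\chi_i$ of degrees $d_i\ge2$. Hence

$$\prod_i d_i\le m,\qquad \kappa(x_1\cdots x_l)=\prod_i\frac{|\chi_i(x_i)|^2}{d_i^2}\quad(x_i\in E_i).$$

Let $A$ consist of at most $2\log_2m$ generators of $B$ and two generators of each $E_i$. For $a\in B$ we have $v(a)\le2$. For $a\in E_i$, each conjugate of $a$ lies in some $E_{i'}$, so the product formula and Lemma 5 give $v(a)\le c\sum_{i'}d_{i'}$. Since $d_i\le2^{1-l}m$,

$$\sum_{a\in A}v(a)\le4\log_2m+2c\,l^2\,2^{1-l}m=O(m).$$

Let $A'$ consist of $B$ and the small automorphism orbit in each $E_i$ from Lemma 5. That orbit generates $E_i$ by simplicity, and its elements have at most $l\,d_i^c$ conjugates in $F$. This proves part 2. ∎

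Call a *sieve* a chain of subgroups $R=L_0\supset L_1\supset\dots\supset L_p=N$ together with regular functions $e_1,\dots,e_p$, where $e_i$ restricts on $L_{i-1}$ to the indicator function of $L_i$. We build sieves by interpolating on character values, the device of the Burnside–Brauer theorem (Brauer, 1964).

**Lemma 7.** *There is a sieve with $\sum_i\deg e_i=O(n)$. There is also a sieve whose length, indices $[L_{i-1}:L_i]$, and function sizes are all polynomial in $n$.*

*Proof.* We impose three kinds of conditions in order.

*Stabilizing the summands.* Let $\Pi_j$ be the projection onto $V_j$. On $R$, the function $\operatorname{tr}(h\Pi_jh^{-1}\Pi_j)/n_j$ is the indicator of $R_j$. It has degree two, and the index is at most $n$.

*Acting trivially on $\mathcal C$.* Fix $j$ with $m=\dim M_j\ge2$, and apply Lemma 6 to $F_j$. For $a\in F_j$, let $a_\pm=I\otimes\tilde a^{\pm1}$ on $V_j$, extended by zero. The degree-four function

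$$n_j^{-2}\operatorname{tr}(ha_+h^{-1}a_-)\operatorname{tr}(ha_-h^{-1}a_+)$$

equals $\kappa(\varphi_j(h)a\varphi_j(h)^{-1}a^{-1})$ on $R_j$. Compose it with the interpolation polynomial that is $1$ at $1$ and $0$ at its other values. The result is the indicator that $\varphi_j(h)$ commutes with $a$. Its degree is at most $4v(a)$, and its size is polynomial in $n$ and $v(a)$. Both $v(a)$ and the index of this condition are at most the number of conjugates of $a$.

For the first sieve, impose these conditions for all $a\in A$, at total degree $O(m)$. For the second, use $A'$. Either choice leaves the elements with $\varphi_j(h)\in B$. Among these, $\kappa(\varphi_j(h))$ is the indicator of $\varphi_j(h)=1$, a condition of index at most $m^2$. This function is a normalized sum of matrix coefficients of conjugation on $\mathrm{End}(M_j)$, so it has degree two and polynomial size.

*Acting by inner automorphisms.* Interpolating on the values of $\psi_i$ gives the indicator of the condition in Lemma 4(1). It has degree at most $48r_i$ and polynomial size, and the index is at most $6n$.

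By Lemma 4(2), the elements that pass all tests form $R\cap ST=N$. The degrees in the first sieve add up to $O(J+\sum_j\dim M_j+\sum_i r_i)=O(n)$. ∎

### A.3 Tests for the Diagonal Part

For $k\in\Lambda$, define a character of $ST$ by $\chi_k(st)=t^k$. It is well defined because $S\cap T\subset D$. The group $N$ is the common kernel of these characters.

Determinants of the summands need not generate the $\chi_k$, since they miss relations coming from the center of $S$. The next lemma recovers all of them at an additive cost of $O(n)$.

**Lemma 8.** *For each $k\in\Lambda$, some $V^{\otimes a}\otimes(V^*)^{\otimes b}$ with $a+b\le\|k\|_1+O(n)$ contains a line on which $ST$ acts by $\chi_k$. In particular, $\chi_k$ is the restriction of a regular function of degree at most $\|k\|_1+O(n)$.*

*Proof.* Write $L(\mu)$ for the irreducible module with extremal weight $\mu$. We use the PRV theorem (Kumar, 1988; Mathieu, 1989): for all integral weights $\mu,\mu'$,

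$$L(\mu+\mu')\text{ occurs in }L(\mu)\otimes L(\mu').\tag{2}$$

Write $W_j=\bigotimes_iW_{ij}$, with $W_{ij}$ irreducible for $\mathfrak s_i$. Let $m_i$ be the sum of the dimensions of those $W_{ij}$ that are nontrivial. Then $r_i\le m_i$. Also $\sum_i m_i\le n$, since a sum of integers at least two is at most their product.

Put $Y_i=\bigotimes_jW_{ij}^{\otimes k_j}$, where negative powers denote duals. We claim that

$$Y_i\otimes\mathfrak s_i^{\otimes b_i}\text{ has a nonzero invariant vector for some }b_i=O(m_i).\tag{3}$$

This suffices. The $ST$-modules $W_j$, $W_j^*$ and $\mathfrak s_i$ embed in $V$, $V^*$ and $V\otimes V^*$ respectively. The product of the vectors in (3) is then an $S$-fixed tensor of order $\|k\|_1+2\sum_i b_i$, on which $T$ acts by $t^k$.

Fix $i$. Let $\eta$ be the Coxeter number of $\mathfrak s_i$, and let $|\cdot|$ be the Weyl-invariant norm whose unit ball is the convex hull of the roots. The map $\lambda\mapsto\sum_{\alpha>0}\langle\lambda,\alpha^\vee\rangle\alpha$ is half the corresponding sum over all roots. It therefore commutes with the Weyl group and is scalar. Its trace is the number $r_i\eta$ of roots, so the scalar is $\eta$. For dominant integral $\lambda$ this gives

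$$\eta|\lambda|\ \le\ \sum_{\alpha>0}\langle\lambda,\alpha^\vee\rangle\ \le\ \dim L(\lambda)-1.\tag{4}$$

The last inequality holds because the middle term is the largest weight of a principal $\mathfrak{sl}_2$ on $L(\lambda)$.

Let $\lambda_j$ be the highest weight of $W_{ij}$, or of its dual when $k_j<0$. Take a Coxeter element $w$, and set

$$\nu=\sum_j\sum_{u=0}^{|k_j|-1}w^u\lambda_j.$$

By (2), $L(\nu)$ occurs in $Y_i$. The center of the simply connected group with Lie algebra $\mathfrak s_i$ maps into $S\cap T$, and so acts on $Y_i$ by $t^k=1$. Thus $\nu$ lies in the root lattice.

The element $w$ has order $\eta$ and no nonzero fixed vector, so $1+w+\dots+w^{\eta-1}=0$. Each inner sum reduces to fewer than $\eta$ terms, and (4) yields $|\nu|\le m_i$.

We next write $\nu$ as a sum of $O(m_i)$ roots. For the five exceptional types, this follows because word length in a fixed lattice is comparable to any norm. For the classical types, use standard coordinates $\varepsilon_1,\varepsilon_2,\dots$. Roots have $\ell_1$ norm at most two, so $\nu$ is a sum of at most $2m_i$ signed coordinate vectors. In type $A$, pair positive with negative vectors. In the other types, pair them arbitrarily and use $2\varepsilon_a=(\varepsilon_a+\varepsilon_b)+(\varepsilon_a-\varepsilon_b)$ when needed. A vector can remain unpaired only in type $B$, and it is then the only short root used.

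Finally, consider $L(\alpha)$ for a root $\alpha$.

- If $\alpha$ is long, then $L(\alpha)=\mathfrak s_i$.
- In type $C$, the short-root module is the traceless second exterior power of the standard module, which occurs in $\mathfrak s_i^{\otimes2}$.
- In types $F_4$ and $G_2$, it occurs in a fixed tensor power, because the adjoint representation is faithful and self-dual.
- In type $B_r$, it is $\mathbb C^{2r+1}\cong\bigwedge^{2r}\mathbb C^{2r+1}$, which occurs in $\mathfrak s_i^{\otimes r}$. We need it at most once.

By (2), $L(\nu)$ occurs in $\mathfrak s_i^{\otimes b_i}$ with $b_i=O(m_i+r_i)=O(m_i)$. It also occurs in $Y_i$, and $\mathfrak s_i$ is self-dual. This proves (3). ∎

The tensor just constructed may be expensive to evaluate. For Theorem 1 we test the equation $\chi_k=1$ by minors instead.

**Lemma 9.** *The group $N$ is cut out by regular functions of degree $O(n+\tau_0)$. It is also cut out by regular functions of total size polynomial in $n+\log\tau_0$.*

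*Proof.* The first claim follows from Lemmas 4 and 8.

For the second, choose a maximal linearly independent set among the generators of $\Lambda$ of norm at most $\tau_0$. By Hadamard's inequality, it spans a sublattice of index at most $\tau_0^n$. Each further generator outside the current sublattice at least halves the index. So $n+n\log_2\tau_0$ generators suffice, and we need only test $\chi_k=1$ on $ST$ for one such generator $k$.

Choose a maximal torus $H$ of the connected reductive group $ST$ and opposite maximal unipotent subgroups $U^\pm$. Order a weight basis of $V$ so that $U^+$ is upper triangular and $U^-$ is lower triangular. By Lemma 8, the restriction of $\chi_k$ to $H$ is a monomial $x^u$ in the diagonal entries, with $\|u\|_1\le\tau_0+O(n)$.

Let $\Delta_l$ be the $l$th leading principal minor. On the dense open cell $\Omega=U^-HU^+$, we have $\Delta_l(y_-xy_+)=x_1\cdots x_l$. Hence, with $u_{n+1}=0$,

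$$\chi_k=\prod_{l=1}^n\Delta_l^{u_l-u_{l+1}}=\frac{Q_+}{Q_-}\quad\text{on }\Omega,$$

where $Q_\pm$ collect the positive and negative exponents. Repeated squaring computes both within the required size. By density, $Q_+=\chi_kQ_-$ on all of $ST$.

There are $s_0,\dots,s_{n^2}\in S$ such that the sets $s_l^{-1}\Omega$ cover $ST$. Indeed, $\Omega$ is $T$-stable, so for each $h\in ST$ the set of $s\in S$ with $sh\in\Omega$ is open and dense. A generic $s$ thus covers a point in every irreducible component of the uncovered set. This lowers its dimension, which starts at no more than $n^2$.

Since $\chi_k(s_lh)=\chi_k(h)$ and $Q_-$ has no zero on $\Omega$, for $h\in ST$ we obtain

$$\chi_k(h)=1\iff (Q_+-Q_-)(s_lh)=0\text{ for all }l.$$

Together with the equations of $ST$, these tests cut out $N$. ∎

### A.4 Proof of Theorem 1 and Theorem 2

Let $\mathfrak u$ be the Lie algebra of $U$. Both proofs use that an invertible matrix $h$ belongs to $G$ exactly when

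$$h\text{ is block upper triangular},\qquad\pi(h)\in R,\qquad\log(\pi(h)^{-1}h)\in\mathfrak u.\tag{5}$$

The logarithm is a sum of fewer than $n$ powers of the nilpotent matrix $\pi(h)^{-1}h-I$.

*Proof of Theorem 1.* We first cut out $R$ by expressing the sifting procedure of Sims (1970) without branches. Take the second sieve of Lemma 7, and write $L_{i-1}=\bigsqcup_a g_{ia}L_i$. Regard $e_i$ as a polynomial in two matrices, the second standing for the inverse of the first. Starting from $h_0=h$ and $h_0'=h^{-1}$, compute

$$z_{ia}=e_i(g_{ia}^{-1}h_{i-1},\,h_{i-1}'g_{ia}),\qquad h_i=\sum_a z_{ia}g_{ia}^{-1}h_{i-1},\qquad h_i'=\sum_a z_{ia}h_{i-1}'g_{ia}.$$

Impose the equations

$$z_{ia}^2=z_{ia},\qquad\sum_a z_{ia}=1,\tag{6}$$

together with the second system of Lemma 9 at $(h_p,h_p')$. Intermediate values are reused, so the sizes add and the total is polynomial in $n+\log\tau_0$.

If $h\in R$, induction shows that $z_{ia}$ indicates the coset of $h_{i-1}$, that $h_i\in L_i$, and that $h_i'=h_i^{-1}$. All equations then hold.

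Conversely, (6) forces exactly one $z_{ia}$ to be $1$ at each step and the rest to be $0$. Thus $h_p=g^{-1}h$ for some $g\in R$, and $h_p'=h_p^{-1}$. The last equations give $h_p\in N$, so $h\in R$.

To cut out $G$, use (5). For block upper triangular $h$ we have $\pi(h)^{-1}=\pi(h^{-1})$, so the additional cost is polynomial in $n$.

Finally, restrict to real $h$ and separate real and imaginary parts. Substitute $h^{-1}=\mathrm{adj}(h)/\det h$, and carry each intermediate value as a numerator and a denominator. Every denominator is a power of $\det h$, and each operation costs a constant number of new operations. Let $\ell$ be the sum of the squared numerators of all equations. It has the stated invertible zeros, and it has the stated size because $\tau_0\le\tau$.

If $|\det g|=1$ on $G(\mathbb R)$, adding $((\det h)^2-1)^2$ removes all singular zeros. ∎

*Proof of Theorem 2.* We begin with the lower bound. Fix a basis and restrict equations of degree $\delta(G)$ to diagonal matrices. By linear independence of characters, each restriction is a linear combination of binomials $x^a-x^b$, formed from its own monomials, that vanish on the diagonal subgroup of $G$. These binomials cut out that subgroup, so the vectors $a-b$ generate its relation lattice. Their norms are at most $2\delta(G)$.

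For the upper bound, take the first sieve of Lemma 7. The product $e=\prod_i e_i$ has degree $O(n)$ and restricts on $R$ to the indicator of $N$. Write $R=\bigsqcup_a g_aN$, a finite union. As $Q$ ranges over the first system of Lemma 9, impose

$$\sum_a e(g_a^{-1}h)=1,\qquad e(g_a^{-1}h)\,Q(g_a^{-1}h)=0.\tag{7}$$

Elements of $R$ satisfy (7). For any solution, some $e(g_a^{-1}h)$ is nonzero, and then $g_a^{-1}h\in N$. So (7) cuts out $R$ by regular functions of degree at most $d=O(n+\tau_0)$.

We now turn these equations into invariants. Let $\sigma$ be the action of $\mathrm{GL}(V)$ on

$$\mathcal E=\bigoplus_{a+b\le d}V^{\otimes a}\otimes(V^*)^{\otimes b}.$$

Every regular function of degree at most $d$, including a constant, is linear in $\sigma(h)$. The $R$-module $\mathcal E$ is completely reducible. If $\sigma(h)$ commutes with $\mathrm{End}_R(\mathcal E)$, the double commutant theorem places it in the span of $\sigma(R)$. Then $h$ satisfies (7), so $h\in R$.

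As a $\mathrm{GL}(V)$-module, $\mathrm{End}(\mathcal E)$ is a sum of spaces $\mathrm{Hom}(V^{\otimes b},V^{\otimes a})$ with $a+b\le2d$. Therefore $R$ is cut out by

$$h^{\otimes a}\Theta=\Theta h^{\otimes b},\qquad\Theta\in\mathrm{Hom}_R(V^{\otimes b},V^{\otimes a}),\quad a+b\le2d.\tag{8}$$

These equations contain no inverse, so $\delta(R)\le2d$.

To pass to $G$, write $h_{ij}$ for the blocks with respect to the levels. Each block of the logarithm in (5) is a linear combination of products

$$h_{i_0i_0}^{-1}h_{i_0i_1}\cdots h_{i_{p-1}i_{p-1}}^{-1}h_{i_{p-1}i_p},\qquad i_0<\dots<i_p.$$

Such a product is homogeneous of degree zero and inverts each diagonal block at most once. Multiplying by $\det\pi(h)$ makes it a polynomial of degree $n$. Hence

$$\delta(G)\le\max\{2d,n\}=O(n+\tau_0),\tag{9}$$

which gives the upper bound.

If $G$ is reductive, then $G=R$. Let $\Theta$ range over bases of the spaces in (8), and put

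$$f_0(h)=\bigl((h^{-1})^{\otimes a}\,\Theta\,h^{\otimes b}\bigr)_\Theta.$$

For invertible $g$ and $h$, the equality $f_0(gh)=f_0(h)$ holds exactly when $g$ satisfies (8), that is, when $g\in G$. Restrict to real matrices and take real and imaginary parts.

We finish with the projection argument of Dym and Gortler (2022). The directions of the nonzero differences $f_0(h)-f_0(h')$ form a semialgebraic set of dimension at most $2n^2$. A generic linear map to $\mathbb R^{2n^2+1}$ annihilates none of them. Its composition with $f_0$ is the required $f$. ∎

### A.5 Proof of Theorem 3

By (9) and the inequality $\tau\le2\delta$, it suffices in both parts to bound $\tau_0$ for the group in question.

*Part 1.* The hypothesis gives $R^0=S$ and $[R:S]=\gamma$. For $t\in D$, the element $t^\gamma$ lies in $S$ and so has determinant one on each $V_j$. Thus $\Lambda$ contains $\gamma n_j$ times the $j$th coordinate vector. It is generated by these vectors and by its elements with $0\le k_j<\gamma n_j$ for all $j$. Hence $\tau_0\le\gamma n$.

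*Part 2.* Choose a torus $T_0$ of largest dimension among those that preserve every level, normalize $U$, and are normalized by $R$. Then $R'=T_0R$ is reductive, and $T_0G=R'\ltimes U$ is an algebraic group. Carry out the construction of A.1 for this group with the same levels, obtaining $T$, $D$ and $\Lambda$. The normal torus $T_0$ is central in $(R')^0$, so $T_0\subset T$.

Let $K$ be the normalizer of $\mathfrak u$ in $T$. Its identity component $K^0$ contains $T_0$ and satisfies the three conditions above. Hence $K^0=T_0$, and

$$K^0\subset D\subset K.$$

Choose a basis adapted to the $V_j$, and put a basis of $\mathfrak u$ in reduced echelon form with respect to the matrix units. An element $t\in T$ preserves $\mathfrak u$ exactly when it rescales each vector of this basis. These conditions have the form $t_a/t_b=t_{a'}/t_{b'}$. So the relation lattice $\Lambda_K$ of $K$ is generated by vectors of norm at most four.

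The inclusions above give $\Lambda_K\subset\Lambda\subset\mathbb R\Lambda_K$. Choose a real basis of $\mathbb R\Lambda_K$ among these short generators. Subtracting an integer combination of it leaves any element of $\Lambda$ with coefficients of absolute value at most $1/2$, and hence with norm at most $2n$. Therefore $\tau_0\le\max\{4,2n\}$. ∎
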